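\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}

\title{Optimal designs for signed least squares estimation in regression with correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how closely an estimator of least squares type, whose only weights are the signs $\pm1$, can approach the best linear unbiased estimator (BLUE) based on the full trajectory. Dette, Pepelyshev and Zhigljavsky (2016) reached the precision of the BLUE in the limit for triangular covariance kernels on an interval, using real or matrix weights. We show that signs suffice for every continuous kernel, any number of parameters and every compact path-connected design space, and we bound the excess variance for a finite number $N$ of observations. The main tool is a cubature formula with weights $\pm c$ and $O(n)$ nodes which is exact for $n$ arbitrary continuous functions.

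For triangular kernels the excess variance is of order $N^{-2}$, as for the BLUE with its optimal design, and we find the exact constant in one-parameter models. For kernels of other smoothness we find the exact order. In the location model with Mat\'ern errors of index $\nu$ it is $N^{-\kappa}$, where $\kappa$ equals $1+2\nu$, $1+1/(2\nu)$ or $2/(2\nu-1)$, with transitions at $\nu=1/2$ and $\nu=(1+\sqrt2)/2$.
\end{abstract}

\section{Introduction}\label{sec1}

Correlation between observations destroys the convexity on which classical design theory rests, and most of the known results are asymptotic. One line of work, started by Sacks and Ylvisaker (1966), concerns the best linear unbiased estimator (BLUE) and the related problem of estimating an integral of a process [see Benhenni and Cambanis (1992), Stein (1995) and Ritter (1996, 2000)]. There every observation may have its own real coefficient. A second line keeps the ordinary least squares estimator [see Bickel and Herzberg (1979), N\"ather (1985) and Dette et al.\ (2013)], which is simple but in general inefficient under every design. The signed least squares estimator (SLSE) of Boltze and N\"ather (1982) lies between the two: it attaches only a sign to each observation.

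Dette et al.\ (2016) considered smooth triangular kernels, that is, Markov errors on an interval. Their main results (Theorems 2.3 and 3.1 of that paper) give a signed measure, or a matrix-valued measure if there are several parameters, for which least squares estimation reproduces the BLUE from the full trajectory. Discretizing this measure gives weighted estimators whose variance tends to that of the BLUE, but no rate is proved. Weights of equal modulus are discussed in their Section 2.5 and set aside, because the convergence was expected to be slow. Dette et al.\ (2017) improved the finite sample behaviour for the same kernels by optimizing the weights. Dette et al.\ (2019) computed the continuous time BLUE for several further kernels. For differentiable errors it involves derivatives of the trajectory, so that there is no optimal measure to discretize.

In the present paper we remove both the restriction on the kernel and the weights, and we determine the cost of using signs alone. Consider the model
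\begin{equation}\label{model}
y(t)=\theta^Tf(t)+\varepsilon(t),\qquad t\in\T,
\end{equation}
where $\T$ is a compact path-connected metric space with more than one point, and $\varepsilon$ is a centered process with continuous covariance kernel $K$. The components of $f=(f_1,\dots,f_m)^T$ are continuous and linearly independent. As in Dette et al.\ (2016), we assume that $f_1$ has no zeros. A linear estimator is an integral of $y$ with respect to a vector of finite signed measures. For $m=1$, let $D^*$ be the infimum of the variances of all linear unbiased estimators; this is the variance of the continuous time BLUE. Let $D_N$ be the infimum of the variance of
\begin{equation}\label{slse}
\hat\theta_{SLSE}=\frac{\sum_j s_jf(t_j)y(t_j)}{\sum_j s_jf^2(t_j)}
\end{equation}
over all choices of at most $N$ distinct points $t_j$ and signs $s_j\in\{-1,1\}$.

Theorem \ref{th:main} shows that, for every kernel, the variance belonging to any signed measure can be reached by \eqref{slse} up to a multiple of a squared Kolmogorov width. In particular $D_N\to D^*$. Convergence alone could be obtained by rounding weights to rational numbers; the substance of the theorem is the bound. For kernels of Sobolev type which admit an optimal signed measure, it gives the order that is optimal among all linear estimators. For triangular kernels we compute $\lim N^2(D_N-D^*)$ and give explicit designs attaining it. For a class containing the Mat\'ern kernels and fractional Brownian motion we prove matching upper and lower bounds for $D_N-D^*$, whether or not an optimal measure exists.

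Section \ref{sec2} treats one-parameter models, and Section \ref{sec3} extends the upper bounds to several parameters. The proofs are in Appendix \ref{appA}. Appendix \ref{appB} describes the BLUE near the end-points of an interval.

\section{Sign designs for one-parameter models}\label{sec2}

In this section $m=1$ and, without loss of generality, $f>0$. The material is arranged as follows.
\begin{itemize}
\item[] {\it Sect.\ \ref{sec21}.} We replace a signed measure by a short sum of signed point masses while keeping finitely many integrals.
\item[] {\it Sect.\ \ref{sec22}.} We deduce the bound for arbitrary kernels.
\item[] {\it Sect.\ \ref{sec23}.} We find the exact constant for triangular kernels.
\item[] {\it Sect.\ \ref{sec24}.} We find the exact order for kernels of other smoothness.
\end{itemize}
We write $\|\xi\|$ for the total variation of a signed measure, $\xi(g)=\int g\,d\xi$ and $K\xi=\int K(\cdot,t)\xi(dt)$. The letters $C$ and $\delta$ denote positive constants which depend only on the model and may change from line to line.

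\subsection{From signed measures to signs}\label{sec21}

A {\it sign design of size $N$} is a measure $\sigma=\sum_{j=1}^Ns_j\delta_{t_j}$ with $s_j\in\{-1,1\}$. Points may coincide and are then counted with multiplicity.

\begin{theorem}\label{th:round}
Let $g_1,\dots,g_n$ be continuous functions on $\T$, let $\xi$ be a signed measure, and let $c>0$ satisfy $\xi(\T)\in c\Z$. Then there is a sign design $\sigma$ of size at most $\|\xi\|/c+2n$ such that
$$
c\,\sigma(\T)=\xi(\T),\qquad c\,\sigma(g_i)=\xi(g_i),\quad i=1,\dots,n.
$$
\end{theorem}

\begin{remark}\rm
(a) The term $2n$ cannot be reduced. Take $c=1$, non-negative $g_i$ with disjoint supports, and $\xi$ with $\|\xi\|<1$, $\xi(\T)=0$ and all $\xi(g_i)>0$. Each support must contain a point with positive sign, and there are as many negative signs as positive ones.

(b) Formulas with equal positive weights were studied by Seymour and Zaslavsky (1984) and Kane (2015). They satisfy no such bound: for Lebesgue measure and polynomials of degree $n$ they need of the order of $n^2$ nodes [see Bernstein (1937)].

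(c) The proof combines the bisection theorem of Hobby and Rice (1965), proved as in Pinkus (1976), with the rounding of one binary digit at a time used by Lov\'asz et al.\ (1986). A related result of Stromquist and Woodall (1985) cuts out the same fraction of several atomless measures with few intervals. We have not found Theorem \ref{th:round} itself in the literature.
\end{remark}

\subsection{Sign designs and the BLUE}\label{sec22}

For a signed measure $\xi$, the estimator $\xi(fy)/\xi(f^2)$ has variance
$$
D(\xi)=\iint K(t,t')f(t)f(t')\,\xi(dt)\xi(dt')\Big/\xi(f^2)^2,
$$
where we put $D(\xi)=\infty$ if $\xi(f^2)=0$. Since $f>0$, we have $D^*=\inf_\xi D(\xi)$. The functions $K$ and $f$ are continuous and $\T$ has no isolated points, so coinciding points can be separated with an arbitrarily small change of the variance. Hence $D_N$ is the infimum of $D(\sigma)$ over all sign designs of size at most $N$.

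Let $\HH$ be the reproducing kernel Hilbert space of $K$. If $f\in\HH$, then $D^*=\|f\|_\HH^{-2}$ [see Parzen (1961)], and expanding the square gives
\begin{equation}\label{hilb}
\frac1{D^*}-\frac1{D(\xi)}=\min_{c\in\R}\|f-cK(f\xi)\|_\HH^2 .
\end{equation}
Thus $\xi$ is optimal exactly when $f$ is a multiple of $K(f\xi)$. We measure the size of $\HH$ by the Kolmogorov widths
$$
d_n=\inf_{U\subset C(\T),\ \dim U\le n}\ \ \sup_{\|g\|_\HH\le1}\ \inf_{u\in U}\|g-u\|_\infty .
$$
They tend to zero, because the unit ball of $\HH$ is bounded and equicontinuous. Novak (1986) used these widths to bound quadrature errors with free weights. Theorem \ref{th:round} allows the same for signs.

\begin{theorem}\label{th:main}
Let $K$ be any continuous covariance kernel, let $N\ge8$ and $n=\lfloor N/4\rfloor-2$. Let $\xi$ be a signed measure with $\xi(f^2)\ne0$ such that
\begin{equation}\label{mass}
\xi(\T)=0\qquad\text{or}\qquad N|\xi(\T)|\ge2\|\xi\| .
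\end{equation}
Then
\begin{equation}\label{bound}
D_N\le D(\xi)+\Big(\frac{5\|f\|_\infty\|\xi\|}{\xi(f^2)}\Big)^2d_n^2 .
\end{equation}
Consequently $D_N\to D^*$, and $D_N-D^*=O(d_n^2)$ if an optimal signed measure exists.
\end{theorem}

We write $\HH=H^\alpha$ if $\HH$ is the $L_2$-Sobolev space of order $\alpha$ with an equivalent norm. If $\T$ is a cube in $\R^d$ and $\HH=H^\alpha$ with $\alpha>d/2$, then
\begin{equation}\label{kashin}
d_n=O(n^{-\alpha/d})
\end{equation}
by the theorem of Kashin (1977) [see Vyb\'iral (2008) for real $\alpha$ and general $d$].

\begin{corollary}\label{cor:sob}
Let $\T$ be a cube in $\R^d$, let $\HH=H^\alpha$ with $\alpha>d/2$, and suppose that $f=K(f\xi^*)$ for a signed measure $\xi^*$. Then $D_N-D^*=O(N^{-2\alpha/d})$. If $\xi^*$ has a continuous non-zero density on some open set, then every linear unbiased estimator based on $N$ observations has variance at least $D^*+\delta N^{-2\alpha/d}$.
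\end{corollary}

\subsection{Triangular kernels}\label{sec23}

Let $\T=[a,b]$ and $K(t,t')=v(t)v(t')\min\{q(t),q(t')\}$, where $v$, $q$ and $f$ are positive and twice continuously differentiable, and $q'>0$. Here $\HH=H^1$. Put $\tilde f=f/v$. The optimal design of Dette et al.\ (2016, Theorem 2.3), scaled so that $K(f\xi^*)=f$, is $\xi^*=P_a\delta_a+P_b\delta_b+p(t)dt$ with
$$
P_a=\frac{\tilde f/q-\tilde f'/q'}{fv}(a),\qquad
P_b=\frac{\tilde f'}{fvq'}(b),\qquad
p=-\frac1{fv}\Big(\frac{\tilde f'}{q'}\Big)' .
$$
Corollary \ref{cor:sob} gives $D_N-D^*=O(N^{-2})$, and unless $p\equiv0$ no choice of weights and points has a better order. The masses at the end-points affect only the constant.

\begin{theorem}\label{th:tri}
If $p$ has finitely many zeros, then
$$
\lim_{N\to\infty}N^2(D_N-D^*)=\frac{(D^*)^2}{12}\Big(|P_a|+|P_b|+\int_a^b|p|\,dt\Big)^2\int_a^bf^2v^2q'\,dt .
$$
The limit is attained by the sign designs obtained by rounding the function $t\mapsto\xi^*((t,\infty))/c_N$ to the nearest integer, where $\xi^*(\T)\in c_N\Z$ and $\|\xi^*\|/c_N=N-O(1)$.
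\end{theorem}

\begin{example}\rm
For $f=1$ and $K(t,t')=e^{-\lambda|t-t'|}$ we have $\|\xi^*\|=1/D^*$ and $v^2q'=2\lambda$, so the limit is $\lambda(b-a)/6$.

For Brownian motion on $[1,2]$ and $f(t)=t^2+1$, the first numerical example of Dette et al.\ (2016), we have $D^*=3/40$, $\|\xi^*\|=4/5+2\arctan(1/3)$ and $\int f^2=178/15$. Hence $N^2(D_N/D^*-1)\to0.1545\ldots$ For the BLUE with its optimal design, the formula of Sacks and Ylvisaker (1966) gives the limit $0.025$. Asymptotically, signs alone therefore need about $2.5$ times as many observations for the same variance.
\end{example}

\subsection{Rougher and smoother kernels}\label{sec24}

We keep $\T=[a,b]$. We say that $K$ is {\it regular of order} $\alpha>1/2$ if $\HH=H^\alpha$ and
$$
K(t,t')=\rho(t-t')+R(t,t'),\qquad \rho(t)=\int_\R e^{i\omega t}S(\omega)\,d\omega,
$$
where $R\in C^\infty([a,b]^2)$ and $S$ is an even function with
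\begin{equation}\label{symbol}
S(\omega)\ge\delta(1+|\omega|)^{-2\alpha},\qquad |S^{(k)}(\omega)|\le C_k(1+|\omega|)^{-2\alpha-k},\quad k\ge0 .
\end{equation}
For $R=0$ the condition $\HH=H^\alpha$ follows from \eqref{symbol}. The Mat\'ern kernel of index $\nu>0$ has $R=0$ and $S(\omega)\propto(\lambda^2+\omega^2)^{-\alpha}$ with $\alpha=\nu+1/2$. If $a>0$, fractional Brownian motion with Hurst index $H$ is regular of order $H+1/2$: in its spectral representation, replace $|\omega|^{-2H-1}$ near the origin by a smooth positive function.

Let $f\in C^\infty[a,b]$. By Lemma \ref{lem:edge} below, the functional $\zeta(g)=\langle f,g\rangle_\HH$ has a continuous density $z$ on $(a,b)$. For lower bounds we have to exclude degenerate models such as $f=K(\cdot,a)$, where one observation is enough. Let $D_h^*$ be the value of $D^*$ for the interval $[a+h,b-h]$. We use the conditions
\begin{itemize}
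\item[(N1)] $z$ is not identically zero;
\item[(N2)] $\liminf_{h\downarrow0}(D_h^*-D^*)/h>0$;
\item[(N3)] $\zeta(1/f)\ne0$.
\end{itemize}
The first two say that both the interior and the ends of the interval carry information. The number $\zeta(1/f)$ is the total mass of the optimal design when this design exists.

\begin{theorem}\label{th:rate}
Let $K$ be regular of order $\alpha\neq1$, let $f\in C^\infty[a,b]$ be positive, and put
$$
\kappa(\alpha)=\begin{cases}
2\alpha, & 1/2<\alpha\le1,\\
2\alpha/(2\alpha-1), & 1\le\alpha\le1+1/\sqrt2,\\
1/(\alpha-1), & \alpha\ge1+1/\sqrt2 .
\end{cases}
$$
Then $D_N-D^*=O(N^{-\kappa(\alpha)})$. If $\alpha<1$ and {\rm(N1)} holds, or if $\alpha>1$ and {\rm(N1)--(N3)} hold, then
$$
D_N-D^*\asymp N^{-\kappa(\alpha)} .
$$
\end{theorem}

For $\alpha=1$, Corollary \ref{cor:sob} gives the exponent $\kappa(1)=2$ whenever an optimal signed measure exists. The exponents for $\alpha>1$ arise from three constraints on a scaled sign design $c\sigma$. An excess variance of order $h$ requires a total variation $cN$ of at least order $h^{1-\alpha}$, because of the end-points. Steps of size $c$ cost $c^2N^{2-2\alpha}$ in the interior. Finally, $c$ must stay bounded, because $\sum_js_j$ is a non-zero integer.

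\begin{corollary}\label{cor:mat}
In the location model $f=1$ with Mat\'ern errors of any index $\nu>0$,
$$
D_N-D^*\asymp\begin{cases}
N^{-1-2\nu}, & \nu\le1/2,\\
N^{-1-1/(2\nu)}, & 1/2\le\nu\le(1+\sqrt2)/2,\\
N^{-2/(2\nu-1)}, & \nu\ge(1+\sqrt2)/2 .
\end{cases}
$$
\end{corollary}

\section{Multi-parameter models}\label{sec3}

\subsection{Estimators with signs and groups}

Divide the observations into groups $J_1,\dots,J_m$ and define $\hat\theta$ by the equations
\begin{equation}\label{group}
\sum_{j\in J_k}s_jf_1(t_j)\big(y(t_j)-\hat\theta^Tf(t_j)\big)=0,\qquad k=1,\dots,m .
\end{equation}
For $m=1$ this is the SLSE. In a model with intercept $f_1=1$ it sets $m$ signed sums of residuals to zero. It is the matrix-weighted estimator of Dette et al.\ (2016) with weights restricted to the $2m$ matrices $\pm e_ke_1^T$, where $e_k$ is the $k$-th unit vector.

For a vector $\xi=(\xi_1,\dots,\xi_m)$ of signed measures put
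$$
\mathbf M(\xi)=\big(\xi_k(f_1f_l)\big)_{k,l},\qquad
\mathbf B(\xi)=\big(\langle K(f_1\xi_k),K(f_1\xi_l)\rangle_\HH\big)_{k,l}.
$$
If $\mathbf M=\mathbf M(\xi)$ is non-singular, then $\mathbf M^{-1}\xi(f_1y)$ is unbiased with covariance matrix $\mathbf D(\xi)=\mathbf M^{-1}\mathbf B(\xi)\mathbf M^{-T}$, and every linear unbiased estimator has this form. Rescaling the components of $\xi$ does not change the estimator. If the components are sign designs, we obtain \eqref{group}.

Let $\mathbf D^*$ be the covariance matrix of the continuous time BLUE. This estimator is obtained from any unbiased one by subtracting its projection on the $L_2$-closure of the linear unbiased estimators of zero. Hence $\mathbf D^*\le\mathbf D(\xi)$ in the Loewner order, and $\mathbf D^*$ is a limit of such matrices.

\subsection{Attaining the precision of the BLUE}

\begin{theorem}\label{th:multi}
Let $N\ge8m$, $n=\lfloor N/4\rfloor-2m$ and $\bar d>d_n$. Suppose that $\mathbf M=\mathbf M(\xi)$ is non-singular and that every $\xi_k$ satisfies \eqref{mass}. Then there is an estimator \eqref{group}, based on at most $mN$ distinct points, with
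$$
\mathrm{Var}(\hat\theta)\le\mathbf D(\xi)+25\,\bar d^{\,2}\,\|f_1\|_\infty^2\sum_{k=1}^m\|\xi_k\|^2\;\mathbf M^{-1}\mathbf M^{-T}.
$$
\end{theorem}

\begin{corollary}\label{cor:multi}
For every continuous kernel there are estimators $\hat\theta_N$ of the form \eqref{group}, based on at most $N$ distinct points, with $\mathrm{Var}(\hat\theta_N)\to\mathbf D^*$. The difference can be made
\begin{itemize}
\item[\rm(a)] $O(N^{-2\alpha/d})$ if $\T$ is a cube in $\R^d$, $\HH=H^\alpha$ with $\alpha>d/2$, and $\mathbf D(\xi)=\mathbf D^*$ for some $\xi$. In particular it can be made $O(N^{-2})$ in the setting of Dette et al.\ (2016, Theorem 3.1);
\item[\rm(b)] $O(N^{-\kappa(\alpha)})$ if $K$ is regular of order $\alpha\ne1$ and all $f_k\in C^\infty[a,b]$.
\end{itemize}
\end{corollary}

The groups cannot be dispensed with, even if real scalar weights are allowed.

\begin{example}\rm
Take Brownian motion on $[1,2]$ and $f(t)=(t^2,t^3)^T$. The solutions of $K\zeta_k=f_k$ have densities $-2$ and $-6t$, and masses $4$ and $12$ at $t=2$. Suppose that the covariance matrices of weighted least squares estimators with scalar signed measures $\xi_n$ tend to $\mathbf D^*$. Then these estimators tend to the BLUE in $L_2$. So there are matrices $A_n\neq0$ such that $g_n=A_nf$ satisfies $g_{n,k}\xi_n\to\zeta_k$ in the dual of $H^1$.

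Divide the identity $g_{n,2}(g_{n,1}\xi_n)=g_{n,1}(g_{n,2}\xi_n)$ by $\|A_n\|$ and pass to a subsequence. We get $g_2\zeta_1=g_1\zeta_2$ with $g_1,g_2\in\mathrm{span}\{t^2,t^3\}$, not both zero. The densities give $g_2=3tg_1$, so $g_1$ is a non-zero multiple of $t^2$. The masses give $24g_1(2)=12g_1(2)$, a contradiction.
\end{example}

\appendix

\section{Proof of main results}\label{appA}

\subsection{Proof of Theorem \ref{th:round}}

We may assume $c=1$. Write $g=(g_1,\dots,g_n)^T$.

\begin{lemma}\label{lem:half}
Let $\epsilon>0$, and let $\xi$ have finite support, masses in $\epsilon\Z$ and total mass in $2\epsilon\Z$. Then there is a finitely supported $\xi'$ with masses in $2\epsilon\Z$ such that $\xi'(\T)=\xi(\T)$, $\xi'(g)=\xi(g)$ and $\|\xi'\|\le\|\xi\|+2n\epsilon$.
\end{lemma}

\noindent{\bf Proof.}
The number of points whose mass is an odd multiple of $\epsilon$ is even. Call them $x_1,y_1,\dots,x_r,y_r$; if $r=0$ there is nothing to prove. Choose continuous paths $\gamma_i:[0,r]\to\T$ with $\gamma_i(\tau)=x_i$ for $\tau\le i-1$ and $\gamma_i(\tau)=y_i$ for $\tau\ge i$. For a unit vector $\omega=(\omega_0,\dots,\omega_n)$ put $\tau_l=r\sum_{j<l}\omega_j^2$, $l=0,\dots,n+1$, and
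$$
\eta_\omega=\sum_{i=1}^r\sum_{l=0}^n\mathrm{sign}(\omega_l)\big(\delta_{\gamma_i(\tau_{l+1})}-\delta_{\gamma_i(\tau_l)}\big).
$$
The map $\omega\mapsto\eta_\omega(g)\in\R^n$ is odd. It is continuous, because the terms with index $l$ tend to zero as $\omega_l\to0$. By the Borsuk--Ulam theorem it has a zero. Let $\eta$ be the corresponding measure, so that $\eta(g)=0$ and $\eta(\T)=0$.

The function equal to $\mathrm{sign}(\omega_l)$ on $(\tau_l,\tau_{l+1})$ changes sign at most $n$ times. The $i$-th inner sum telescopes. What remains is $\pm\delta_{x_i}\pm\delta_{y_i}$, together with one term $\pm2\delta_{\gamma_i(\tau)}$ for each sign change $\tau\in(i-1,i)$. Hence $\eta=\eta_1+2\eta_2$, where $\eta_1$ consists of a mass $\pm1$ at each of the $2r$ odd points, and $\eta_2$ has integer masses with $\|\eta_2\|\le n$.

Both measures $\xi\pm\epsilon\eta$ therefore have masses in $2\epsilon\Z$. Every odd mass of $\xi$ has modulus at least $\epsilon$, so
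$$
\|\xi+\epsilon\eta_1\|+\|\xi-\epsilon\eta_1\|=2\|\xi\| .
$$
For one of the two signs we obtain $\|\xi\pm\epsilon\eta\|\le\|\xi\|+2n\epsilon$. \hfill$\Box$

\medskip
Suppose first that $\xi$ has finite support and masses in $2^{-k}\Z$. Apply the lemma successively with $\epsilon=2^{-k},\dots,2^{-1}$; this is possible because the total mass is an integer. The result has integer masses and total variation at most $\|\xi\|+2n$, and it is the required sign design.

For general $\xi$, partition $\T$ into finitely many Borel sets of small diameter and move the mass of each set to one of its points. This does not increase the total variation. Then replace the masses by nearby dyadic rationals with the same integer sum. We obtain measures $\xi_k$ of the first kind with $\xi_k(\T)=\xi(\T)$, $\xi_k(g)\to\xi(g)$ and $\limsup\|\xi_k\|\le\|\xi\|$. Along a subsequence, the corresponding sign designs have the same size, the same signs and convergent points. Their limit has the required properties. \hfill$\Box$

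\subsection{Proof of Theorems \ref{th:main} and \ref{th:multi}}

Choose a space $U$ of dimension at most $n$ which approximates the unit ball of $\HH$ uniformly within some $d'<\bar d$. For each $k$ choose
$$
c_k\in\big[\,2\|\xi_k\|/N,\ 4\|\xi_k\|/N\,\big]\qquad\text{with}\qquad\xi_k(\T)\in c_k\Z .
$$
If $\xi_k(\T)\ne0$, then $x=N|\xi_k(\T)|/(2\|\xi_k\|)\ge1$ by \eqref{mass}, and $c_k=|\xi_k(\T)|/\lfloor x\rfloor$ will do. Apply Theorem \ref{th:round} to $\xi_k$, $c_k$ and the following at most $n+2m$ functions: $f_1u$ for $u$ in a basis of $U$, and $f_1f_l$ and $f_1K(f_1\xi_l)$ for $l=1,\dots,m$. The resulting design $\sigma_k$ has size at most $N/2+2(n+2m)\le N$.

Put $\xi'=(c_1\sigma_1,\dots,c_m\sigma_m)$, $\Delta_k=c_k\sigma_k-\xi_k$ and $r_k=K(f_1\Delta_k)$. Then $\mathbf M(\xi')=\mathbf M(\xi)$ and
$$
\langle r_k,K(f_1\xi_l)\rangle_\HH=\Delta_k\big(f_1K(f_1\xi_l)\big)=0 .
$$
Hence $\mathbf B(\xi')-\mathbf B(\xi)$ is the Gram matrix of $r_1,\dots,r_m$, which is at most $\sum_k\|r_k\|_\HH^2$ times the identity. Since $\|\Delta_k\|\le5\|\xi_k\|$ and $\Delta_k$ vanishes on $f_1U$,
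$$
\|r_k\|_\HH=\sup_{\|g\|_\HH\le1}\ \inf_{u\in U}\big|\Delta_k\big(f_1(g-u)\big)\big|\le5\|\xi_k\|\,\|f_1\|_\infty\,d' .
$$
This proves the inequality of Theorem \ref{th:multi} with $d'$ in place of $\bar d$, which leaves room to separate coinciding points.

Taking $m=1$ and $\bar d\downarrow d_n$ gives \eqref{bound}. Every fixed $\xi$ satisfies \eqref{mass} for large $N$, and $d_n\to0$. The remaining claims of Theorem \ref{th:main} follow. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:sob}}

The upper bound follows from \eqref{bound} and \eqref{kashin}. The lower bound uses the classical argument with bump functions [see Ritter (2000)]. We only need a cube $J$ and a continuous function $z$ without zeros on $J$ such that $\langle f,g\rangle_\HH=\int zg$ for smooth $g$ supported in $J$.

Divide $J$ into $M^d$ equal cubes, where $M=\lceil(2N)^{1/d}\rceil$. Call a cube {\it free} if its interior contains no observation point. At least half of the cubes are free. Fix a non-zero $\varphi\ge0$ in $C_c^\infty((0,1)^d)$, and let $g$ be the sum of its rescaled copies on the free cubes. Then $|\langle f,g\rangle_\HH|\ge\delta$. Moreover $\|g\|_{H^k}\le C_kM^k$ for integers $k\ge0$, so $\|g\|_\HH\le CM^\alpha$ by interpolation. For every $\xi$ supported on the observation points, $g$ is orthogonal to $K(f\xi)$. Therefore
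\begin{equation}\label{bump}
\|f-K(f\xi)\|_\HH\ge\delta N^{-\alpha/d},
\end{equation}
and \eqref{hilb} completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:tri}}

For $c>0$ and a sign design $\sigma$ put $\Delta=\xi^*-c\sigma$, $r=\Delta(\T)$ and $e(t)=\Delta((t,\infty))$. Let $F(t)=\xi^*((t,\infty))$, so that $e(t)\in F(t)+c\Z$. Put $w=fv$ and $(Ae)(t)=\int_t^bw'e$. By Fubini's theorem, $\int_{(t,b]}w\,d\Delta=(we+Ae)(t)$ and $\Delta(w)=w(a)r+(Ae)(a)$. Since
$$
\min\{q(t),q(t')\}=q(a)+\int_a^b\mathbf 1\{x<t\}\mathbf 1\{x<t'\}\,q'(x)\,dx,
$$
the quantity $Q=\|f-cK(f\sigma)\|_\HH^2=\|K(f\Delta)\|^2_\HH$ equals
\begin{equation}\label{Q}
Q=q(a)\big(w(a)r+(Ae)(a)\big)^2+\int_a^b(we+Ae)^2q'\,dt .
\end{equation}
Put $W=\frac1{12}\int_a^bw^2q'$. By \eqref{hilb} we have to show that $N^2\inf Q\to\|\xi^*\|^2W$, where the infimum is over $c>0$ and $\sigma$ of size at most $N$.

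For integrable $\psi$, continuous $\phi$ and a Riemann integrable $1$-periodic function $\Theta$ we have
\begin{equation}\label{equi}
\int_a^b\psi\,\Theta(F/c+\phi)\,dt\ \longrightarrow\ \int_a^b\psi\int_0^1\Theta\qquad(c\to0).
\end{equation}
Indeed, $F'=-p$ has finitely many zeros in $(a,b)$. For $\Theta(x)=e^{2\pi ikx}$, substitute $x=F(t)$ between these zeros and use the Riemann--Lebesgue lemma. The general case follows by enclosing $\Theta$ between trigonometric polynomials.

{\it Upper bound.} The function $F$ is piecewise monotone on $\R$ with finitely many pieces. Rounding $F/c$ therefore gives a sign design of size at most $\|\xi^*\|/c+C$. The values $1/c$ with $\xi^*(\T)\in c\Z$ have bounded gaps, so we can choose one for which the size is at most $N$ and $\|\xi^*\|/c=N-O(1)$. Then $r=0$ and $e/c=\Theta(F/c)$ almost everywhere, where $\Theta(x)$ is $x$ minus the nearest integer. By \eqref{equi}, $Ae/c\to0$ pointwise and boundedly. Now \eqref{Q} and \eqref{equi} give $Q/c^2\to W$.

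{\it Lower bound.} Take any sequence of pairs $(c,\sigma)$ with $Q=O(N^{-2})$. The Volterra operator $e\mapsto we+Ae$ is invertible on $L_2[a,b]$, so $\|e\|_2+|r|=O(1/N)$. It follows that $c\sigma(g)\to\xi^*(g)$ for all $g\in C^1$, and hence $\liminf cN\ge\|\xi^*\|$. In particular $e/c$ is bounded in $L_2$.

Next, $\dist(F,c\Z)\le|e|\to0$ in $L_2$. Since $F$ is bounded and takes no value on a subset of $[a,b]$ of positive measure, this forces $c\to0$. The operator $A:L_2\to C[a,b]$ is compact. So every subsequence has a further subsequence along which $Ae/(cw)$ converges uniformly to some $\phi$. Along it, \eqref{Q} and \eqref{equi} give
$$
Q/c^2\ge\int_a^bw^2q'\,\dist^2(F/c+\phi,\Z)\,dt+o(1)\ \longrightarrow\ W .
$$
Therefore $\liminf N^2Q\ge\|\xi^*\|^2W$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:rate}}\label{secrate}

{\it Upper bound.} Take $\zeta_h$ from Lemma \ref{lem:edge}(c) and put $\xi_h=\zeta_h/f$. Then
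\begin{equation}\label{xih}
\|f-K(f\xi_h)\|_\HH\le C\sqrt h,\qquad\|\xi_h\|\le C(1+h^{1-\alpha}).
\end{equation}
In particular $\xi_h(\T)=\zeta(1/f)+O(\sqrt h)$. If $\zeta(1/f)=0$, subtract $\xi_h(\T)\delta_a$ from $\xi_h$; this preserves \eqref{xih}. For small $h$ the total mass is now either zero or bounded away from zero. Also $\xi_h(f^2)\to\|f\|_\HH^2$, and $D(\xi_h)=D^*+O(h)$ by \eqref{hilb}.

Put $\kappa=\kappa(\alpha)$ and $h=LN^{-\kappa}$ with a constant $L$. If $\alpha<1$, then $\|\xi_h\|$ is bounded. If $\alpha>1$, then $\|\xi_h\|\le CL^{1-\alpha}N$, because $\kappa(\alpha-1)\le1$. In both cases \eqref{mass} holds for a sufficiently large $L$ and all large $N$. By \eqref{bound} and \eqref{kashin},
$$
D_N-D^*\le C\big(h+(1+h^{2-2\alpha})N^{-2\alpha}\big)=O(N^{-\kappa}),
$$
where for $\alpha>1$ we used $\kappa(2\alpha-1)\le2\alpha$.

{\it Lower bound.} Let $\sigma$ have size at most $N$, let $c>0$, and put $E=\|f-cK(f\sigma)\|_\HH$. By \eqref{hilb} it suffices to show $E^2\ge\delta N^{-\kappa}$. By (N1) there is a compact interval $J\subset(a,b)$ on which $z$ has no zeros, so \eqref{bump} gives $E\ge\delta N^{-\alpha}$. This settles the case $\alpha<1$.

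Let $\alpha>1$ and put $V=\max\{1,cN\}$. Multiplication by $1/f$ is bounded on $H^\alpha$, so
\begin{equation}\label{test}
|\zeta(G/f)-c\,\sigma(G)|\le CE\,\|G\|_{H^\alpha}\qquad(G\in H^\alpha).
\end{equation}

{\it Step 1: the total mass.} We may assume that $E$ is below a small constant. By (N3) and \eqref{test} with $G=1$, the integer $\sigma(\T)$ is not zero and $c\le c_0:=2|\zeta(1/f)|$. Hence
\begin{equation}\label{l1}
V\le CN .
\end{equation}

{\it Step 2: the end-points.} The projection of $f$ on the functions in $\HH$ which vanish on $[a+h,b-h]$ has squared norm $1/D^*-1/D_h^*$. By (N2), for each small $h$ there is therefore such a function $g$ with $\|g\|_\HH=1$ and $\zeta(g)\ge\delta\sqrt h$. Lemma \ref{lem:diff} gives $\|g\|_\infty\le Ch^{\alpha-1/2}$ on $[a,b]$, so
$$
E\ge\zeta(g)-c\,\sigma(fg)\ge\sqrt h\,\big(\delta-CVh^{\alpha-1}\big).
$$
Taking $h^{\alpha-1}$ to be a small constant multiple of $1/V$, we obtain
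\begin{equation}\label{l2}
E^{2\alpha-2}\ge\delta/V .
\end{equation}

{\it Step 3: the interior.} Divide $J$ into $M=2N$ equal cells $I_1,\dots,I_M$. At least $M/2$ of them are free. Let $G_i$ be a rescaled copy of a fixed smooth non-decreasing function, equal to $0$ to the left of $I_i$ and to $1$ to the right of $I_i$. If $I_i$ is free, then $\sigma(G_i)$ is an integer.

For $\epsilon_i\in\{0,\pm1\}$ the function $\sum_i\epsilon_iG_i$ has $H^k$-norm at most $C_kM^k$ for integers $k\ge1$. By interpolation its $H^\alpha$-norm is at most $CM^\alpha$. Put $x_i=\zeta(G_i/f)$. A suitable choice of the $\epsilon_i$ in \eqref{test} gives
\begin{equation}\label{lat}
\sum_{I_i\ \mathrm{free}}\dist(x_i,c\Z)\le CEM^\alpha .
\end{equation}

The function $G_i-G_{i+1}$ is non-negative, is supported in $J$ and has integral $|J|/M$. Hence the sequence $x_i$ is monotone, has gaps at least $\beta/M$, and lies in an interval of length $B$, with constants $\beta,B>0$. Put $B'=B+2c_0$ and $\eta=\min\{1/2,\beta/(16B')\}$. At most $B'/c$ points of $c\Z$ are within $\eta c$ of this interval. Each of them is within $\eta c$ of at most $2\eta cM/\beta+1$ of the $x_i$. So $\dist(x_i,c\Z)<\eta c$ for at most $M/8+B'/c$ indices.

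If $cM\ge8B'$, at least $M/4$ free cells thus contribute $\eta c$ or more to \eqref{lat}, and $E\ge\delta cN^{1-\alpha}$. If $cM<8B'$, then $V$ is bounded. Together with $E\ge\delta N^{-\alpha}$, this gives in both cases
\begin{equation}\label{l3}
E\ge\delta VN^{-\alpha}.
\end{equation}

Multiplying \eqref{l2} by \eqref{l3} yields $E^2\ge\delta N^{-2\alpha/(2\alpha-1)}$. From \eqref{l1} and \eqref{l2} we get $E^2\ge\delta N^{-1/(\alpha-1)}$. The smaller of these two exponents is $\kappa(\alpha)$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:mat}}

The case $\nu=1/2$ is contained in Theorem \ref{th:tri}. Otherwise we verify (N1)--(N3), taking $[a,b]=[-1,1]$. Condition (N3) holds because $\zeta(1)=\|1\|^2_\HH>0$.

For (N1), note that $\rho*\zeta=1$ on $[-1,1]$. If $\alpha$ is an integer, applying $(\lambda^2-d^2/dt^2)^\alpha$ shows that $z$ is a non-zero constant. If $\alpha$ is not an integer, the expansion of the Bessel function gives $\rho(t)=\rho_1(t)+|t|^{2\nu}\rho_2(t)$ with analytic $\rho_1,\rho_2$ and $\rho_2(0)\ne0$. For integer $\nu$ the second term has an extra factor $\log|t|$. In both cases $|\rho^{(j)}(t)|\asymp|t|^{2\nu-j}$ as $t\to0$, for every $j>2\nu$. If $z\equiv0$, then $\zeta$ is a non-zero finite combination of $\delta_{\pm1}$ and their derivatives. High derivatives of $\rho*\zeta$ are then unbounded on $(-1,1)$, a contradiction.

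For (N2), let $\|g\|_I$ denote the norm in the reproducing kernel space of the interval $I$. Then
$$
\ell_h(g)=\big(\|g\|_\HH^2-\|g\|^2_{[-1+h,1-h]}\big)^{1/2}
$$
is the norm of a projection of $g$, and we need $\ell_h(1)\ge\delta\sqrt h$. Put $g_\beta(t)=t+\beta$ for $\beta\ge0$. By stationarity,
$$
\|g_{\beta+h}\|_{[-1+h,1-h]}=\|g_\beta\|_{[-1+2h,1]}\le\|g_\beta\|_\HH .
$$
By symmetry $\langle g_0,1\rangle_\HH=0$. Hence $\ell_h^2(g_{\beta+h})\ge\|g_{\beta+h}\|_\HH^2-\|g_\beta\|_\HH^2\ge2\beta h\|1\|_\HH^2$. Lemma \ref{lem:edge}(a), applied to $g_0$, gives $\ell_h(g_0)\le C\sqrt h$. By the triangle inequality,
$$
(\beta+h)\,\ell_h(1)\ge\big(\sqrt{2\beta}\,\|1\|_\HH-C\big)\sqrt h ,
$$
and it remains to fix a large $\beta$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:multi}}

Apply Theorem \ref{th:multi} with $\lfloor N/m\rfloor$ in place of $N$. The convergence follows by taking $\mathbf D(\xi)$ close to $\mathbf D^*$, and (a) follows from \eqref{kashin}.

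For (b), apply Lemma \ref{lem:edge}(c) to each $f_k$, divide the resulting measure by $f_1$, and adjust its total mass as in Section \ref{secrate}. We obtain $\xi_k$ with $\|f_k-K(f_1\xi_k)\|_\HH\le C\sqrt h$ and $\|\xi_k\|\le C(1+h^{1-\alpha})$. Here $\mathbf D^*$ is the inverse of the Gram matrix of the $f_k$, so $\mathbf M(\xi)^{-1}=\mathbf D^*+O(\sqrt h)$. The components of $\mathbf M(\xi)^{-1}K(f_1\xi)-\mathbf D^*f$ thus have norm $O(\sqrt h)$. By unbiasedness they are orthogonal to every $f_l$. Hence $\mathbf D(\xi)=\mathbf D^*+O(h)$, and the choice $h=LN^{-\kappa(\alpha)}$ finishes the proof as before. \hfill$\Box$

\section{The BLUE near the end-points}\label{appB}

After an affine change of variable we take $[a,b]=[-1,1]$. Functions in $H^\alpha[-1,1]$ are extended to $H^\alpha(\R)$ with comparable norm when necessary.

\begin{lemma}\label{lem:diff}
Let $\alpha>1/2$, $r=\lceil\alpha\rceil$, $h\ne0$ and $g\in H^\alpha(\R)$. If $g(t-jh)=0$ for $j=1,\dots,r$, then $|g(t)|\le C|h|^{\alpha-1/2}\|g\|_{H^\alpha}$.
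\end{lemma}

\noindent{\bf Proof.}
We have $2\pi g(t)=\int e^{i\omega t}(1-e^{-i\omega h})^r\hat g(\omega)\,d\omega$. Apply the Cauchy--Schwarz inequality and $\int|1-e^{-i\omega h}|^{2r}|\omega|^{-2\alpha}d\omega=C|h|^{2\alpha-1}$. \hfill$\Box$

\medskip
The growth rate in part (b) below is familiar from elliptic pseudodifferential equations [see Eskin (1981)]. We give a direct proof by comparing a minimizer with its dilates, in the spirit of Savar\'e (1998).

\begin{lemma}\label{lem:edge}
Let $K$ be regular of order $\alpha$, let $f\in C^\infty[-1,1]$ be of arbitrary sign, and put $\zeta(g)=\langle f,g\rangle_\HH$. The following statements hold for small $h>0$.
\begin{itemize}
\item[\rm(a)] If $g$ vanishes on $[-1+h,1-h]$, then $|\zeta(g)|\le C\sqrt h\,\|g\|_{H^\alpha}$.
\item[\rm(b)] On $(-1,1)$, $\zeta$ has a continuous density $z$ with $|z(t)|\le C(1-|t|)^{-\alpha}$.
\item[\rm(c)] If $\alpha\ne1$, there is a signed measure $\zeta_h$ on $[-1,1]$ with $\|f-K\zeta_h\|_\HH\le C\sqrt h$ and $\|\zeta_h\|\le C(1+h^{1-\alpha})$.
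\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
Regard $\zeta$ as an element of $H^{-\alpha}(\R)$ which annihilates the functions vanishing on $[-1,1]$. Equip $H^{-\alpha}(\R)$ and $H^\alpha(\R)$ with the equivalent Hilbert norms
$$
\|\mu\|_-^2=\int|\hat\mu|^2S,\qquad\|g\|_+^2=(2\pi)^{-2}\int|\hat g|^2/S .
$$
The function $U=\rho*\zeta$ satisfies $\langle\mu,\zeta\rangle_-=\mu(U)$ and $\langle U,g\rangle_+=\zeta(g)$. On $[-1,1]$ it equals the smooth function $f(t)-\zeta(R(t,\cdot))$. Let $F\in C_c^\infty(\R)$ agree with $U$ on this interval.

Consider affine maps $\phi(t)=\lambda t+\tau$ with $|\lambda-1|\le h$ and $|\tau|\le h$, and put $\zeta_\phi(g)=\zeta(g\circ\phi)$. By \eqref{symbol}, $\omega S'(\omega)/S(\omega)$ is bounded. A change of variable therefore gives, uniformly in $\phi$,
\begin{equation}\label{dil}
\|\zeta_\phi\|_-=\|\zeta\|_-+O(h),\qquad\|U\circ\phi\|_+=\|U\|_++O(h).
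\end{equation}
Since $F$ is smooth, we also have $\|F\circ\phi-F\|_+=O(h)$.

(a) If $\phi$ maps $[-1,1]$ into itself, then
$$
\langle\zeta_\phi,\zeta\rangle_-=\zeta(U\circ\phi)=\zeta(F\circ\phi)=\|\zeta\|_-^2+O(h).
$$
Together with \eqref{dil} this yields
\begin{equation}\label{near}
\|\zeta-\zeta_\phi\|_-^2=O(h).
\end{equation}
For $\phi(t)=(1-h)t$ and $g$ as in (a) we have $\zeta_\phi(g)=0$, which proves (a).

(b) Put $u=U-F$ and $\phi(t)=t/(1+h)$. The function $u\circ\phi-u$ vanishes on $[-1,1]$, so it is orthogonal to $U$. Hence
$$
\|u\circ\phi-u\|_+^2=\|U\circ\phi+F-F\circ\phi\|_+^2-\|U\|_+^2=O(h).
$$
Since $u\circ\phi$ vanishes at $\pm(1+h)$, Lemma \ref{lem:diff} gives $|u(\pm(1+h))|\le Ch^\alpha$. As $u$ is bounded, this holds for all $h>0$.

We have $\zeta=k*U$, where $\hat k=1/(2\pi S)$. By \eqref{symbol}, the $j$-th derivative of $\hat k$ is $O((1+|\omega|)^{2\alpha-j})$ for every $j$. Such a distribution $k$ is smooth away from the origin and satisfies $|k(x)|\le C|x|^{-1-2\alpha}$ there [see Stein (1993), Chapter VI, Section 4, Proposition 1]. Thus on $(-1,1)$ the functional $\zeta$ has the continuous density
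$$
z(t)=(k*F)(t)+\int_{|x|>1}k(t-x)u(x)\,dx .
$$
The first term is bounded. The second is at most
$$
C\int_0^\infty x^\alpha(1-|t|+x)^{-1-2\alpha}dx\le C(1-|t|)^{-\alpha}
$$
in modulus.

(c) Let $\psi\in C_c^\infty(-1,1)$ be a probability density and $\psi_h(t)=\psi(t/h)/h$. The smooth function $z_h(t)=\zeta(\psi_h(t-\cdot))$ is supported in $[-1-h,1+h]$. For $|t|\le1-2h$, part (b) gives $|z_h(t)|\le C(1-|t|)^{-\alpha}$. For $|t|>1-2h$, part (a) with $3h$ in place of $h$ gives
$$
|z_h(t)|\le C\sqrt h\,\|\psi_h\|_{H^\alpha}\le Ch^{-\alpha}.
$$
Since $\alpha\neq1$, it follows that $\int|z_h|\le C(1+h^{1-\alpha})$.

Let $\zeta_h$ be the image of $z_h(t)dt$ under $t\mapsto t/(1+h)$. It is the average, with respect to $\psi_h(\tau)d\tau$, of the functionals $\zeta_\phi$ with $\phi(t)=(t+\tau)/(1+h)$. These maps send $[-1,1]$ into itself, so \eqref{near} gives $\|\zeta-\zeta_h\|_-\le C\sqrt h$. Finally,
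$$
\|f-K\zeta_h\|_\HH=\sup_{\|g\|_\HH\le1}|\zeta(g)-\zeta_h(g)|\le C\|\zeta-\zeta_h\|_- ,
$$
which proves (c). \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Benhenni, K. and Cambanis, S. (1992). Sampling designs for estimating integrals of stochastic processes. {\it Ann. Statist.} 20, 161--194.
\item Bernstein, S. N. (1937). Sur les formules de quadrature de Cotes et Tchebycheff. {\it C. R. Acad. Sci. URSS} 14, 323--326.
\item Bickel, P. J. and Herzberg, A. M. (1979). Robustness of design against autocorrelation in time I. {\it Ann. Statist.} 7, 77--95.
\item Boltze, L. and N\"ather, W. (1982). On effective observation methods in regression models with correlated errors. {\it Math. Operationsforsch. Statist. Ser. Statist.} 13, 507--519.
\item Dette, H., Konstantinou, M. and Zhigljavsky, A. (2017). A new approach to optimal designs for correlated observations. {\it Ann. Statist.} 45, 1579--1608. arXiv:1511.01881.
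\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2013). Optimal design for linear models with correlated observations. {\it Ann. Statist.} 41, 143--176.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2016). Optimal designs in regression with correlated errors. {\it Ann. Statist.} 44, 113--152. Numbering refers to arXiv:1501.01774.
\item Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2019). The BLUE in continuous-time regression models with correlated errors. {\it Ann. Statist.} 47, 1928--1959. arXiv:1611.09804.
\item Eskin, G. I. (1981). {\it Boundary Value Problems for Elliptic Pseudodifferential Equations}. Amer. Math. Soc., Providence.
\item Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. {\it Proc. Amer. Math. Soc.} 16, 665--670.
\item Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. {\it Trans. Amer. Math. Soc.} 367, 6387--6414.
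\item Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. {\it Math. USSR Izv.} 11, 317--333.
\item Lov\'asz, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. {\it European J. Combin.} 7, 151--160.
\item N\"ather, W. (1985). {\it Effective Observation of Random Fields}. Teubner, Leipzig.
\item Novak, E. (1986). Quadrature and widths. {\it J. Approx. Theory} 47, 195--202.
\item Parzen, E. (1961). An approach to time series analysis. {\it Ann. Math. Statist.} 32, 951--989.
\item Pinkus, A. (1976). A simple proof of the Hobby--Rice theorem. {\it Proc. Amer. Math. Soc.} 60, 82--84.
\item Ritter, K. (1996). Asymptotic optimality of regular sequence designs. {\it Ann. Statist.} 24, 2081--2096.
\item Ritter, K. (2000). {\it Average-Case Analysis of Numerical Problems}. Springer, Berlin.
\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. {\it Ann. Math. Statist.} 37, 66--89.
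\item Savar\'e, G. (1998). Regularity results for elliptic equations in Lipschitz domains. {\it J. Funct. Anal.} 152, 176--201.
\item Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. {\it Adv. Math.} 52, 213--240.
\item Stein, E. M. (1993). {\it Harmonic Analysis}. Princeton University Press.
\item Stein, M. L. (1995). Predicting integrals of stochastic processes. {\it Ann. Appl. Probab.} 5, 158--170.
\item Stromquist, W. and Woodall, D. R. (1985). Sets on which several measures agree. {\it J. Math. Anal. Appl.} 108, 241--248.
\item Vyb\'iral, J. (2008). Widths of embeddings in function spaces. {\it J. Complexity} 24, 545--570.
\end{list}

\end{document}
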